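# Evolving Mean Shift with Adaptive Bandwidth Can Need Exponentially Many Iterations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The evolving mean shift (EMS) algorithm of Zhao, Yang, Tao and Liu clusters $N$ points by repeatedly moving the point that lowers an energy $E$ the most. With a broad Epanechnikov kernel and a global bandwidth, it reaches accuracy $\theta$ in $O(N\ln(E/\theta))$ iterations. This paper shows that no bound polynomial in $N$ and $\ln(E/\theta)$ holds under the algorithm's own data-driven bandwidths. For the Epanechnikov kernel, every shrinking factor $h^\alpha$ with $\alpha\ge2$, and every sufficiently large fixed dimension, we construct datasets with $O(N)$-bit coordinates whose clusters change $2^{\Omega(N)}$ times. For rational $\alpha$, predicting the final clusters is PSPACE-hard in a fixed dimension. The bandwidths in these datasets span an exponential range, and an upper bound shows that the exponential iteration count requires this.

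## 1 Introduction

Mean shift and blurring mean shift cluster data by local averaging [2]. The EMS algorithm [1] departs from them in two ways. It moves only one point at a time, chosen greedily to reduce an energy. It also builds into that energy a separate bandwidth for each point, obtained from a sample point estimator [3]. The rate proved in [1], about $4N\ln(E/\theta)$ iterations for the Epanechnikov kernel, assumes one bandwidth that covers the whole dataset. In that regime there is only one cluster. We ask how much of the guarantee extends to the full algorithm.

Several works analyze related procedures with a global bandwidth. Epanechnikov mean shift and blurring mean shift terminate [4, 5]. The latter is the Hegselmann–Krause model, which stops within $O(N^4)$ rounds [6] and can need $\Omega(N^3)$ [7]. Moving one random point at a time also gives polynomial bounds [8, 9].

With individual radii, the Hegselmann–Krause model may cycle [10]. Its interactions are then asymmetric, whereas EMS has symmetric weights and a decreasing energy. Exponential lower bounds for symmetric averaging are known when an adversary chooses the interaction graph at every step [11]. In EMS, the input determines the graph, the bandwidths and the order of moves. We know of no earlier superpolynomial lower bound for Epanechnikov EMS.

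Our results, all for the Epanechnikov kernel, are as follows.

First, in a large fixed dimension, EMS can need $2^{\Omega(N)}$ iterations while $\ln(E/\theta)=O(N)$ (Theorem 3). The pilot estimate, its default normalization and the updating rule are those of [1]. The slowness comes from the initial data-driven bandwidths, which the updating rule leaves unchanged on our inputs.

Second, for rational $\alpha$, deciding whether two given points finish in the same cluster is PSPACE-hard in a fixed dimension (Theorem 4).

Lastly, the lower bound needs both truncation and very unequal bandwidths. A broad kernel needs only $N\ln(E/\theta)$ iterations, even with unequal bandwidths. For a truncated kernel, the count is polynomial in $N$, $\ln(E/\theta)$ and the ratio of the extreme bandwidths (Theorem 5).

The plan of a chain of geometrically growing gadgets, each restarting the next smaller one twice, is due to Vattani [12], who used it for $k$-means. Roughgarden and Wang [13] proved PSPACE-completeness for that method. The new difficulty in EMS is that every data point can move, including those that form the gadgets. We use the greedy rule to hold them still.

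## 2 Energy Function

Throughout, $K(x)=\max(1-|x|^2,0)$, and the shrinking factor is $f(h)=h^\alpha$ for a fixed $\alpha\ge2$. Point $x_i\in\mathbb R^d$ has bandwidth $h_i$, and we put $\omega_i=h_i^{\alpha-2}$. Up to a factor of 2, the energy of [1] is

$$E(X)=\sum_i\sum_{j\ne i}\omega_i\min(|x_i-x_j|^2,h_i^2).\tag{1}$$

We say that $x_i$ *covers* $x_j$ if $|x_i-x_j|<h_i$. Two points are *linked* if either covers the other. The *clusters* are the connected components of the links. For $i\ne j$, let

$$w_{ij}=\omega_i\mathbf 1[x_i\text{ covers }x_j]+\omega_j\mathbf 1[x_j\text{ covers }x_i].$$

The EMS vector takes $x_i$ to $x_i'=\sum_{j\ne i}w_{ij}x_j/\sum_{j\ne i}w_{ij}$. A point without links stays where it is. The *gain* of $x_i$ is the exact decrease of $E$ under this move.

**Algorithm 1** EMS with adaptive bandwidth [1]

Input: points $x_1,\dots,x_N$ and a bandwidth $h_0$ for which all the $p_i$ below are positive.

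- Compute $p_i=h_0^{-d}\sum_{j\ne i}K((x_i-x_j)/h_0)$ and their geometric mean $\lambda$. Set $h_i=h_0(\lambda/p_i)^{1/2}$.
- While some gain is positive, move a point $x_i$ of largest gain. Then compute $p'=\sum_{j\ne i}h_j^{-d}K((x_i'-x_j)/h_j)$, and replace $h_i$ by $h_0(\lambda/p')^{1/2}$ if this is smaller.

As a function of one point $x$, the energy is a constant plus terms $\omega\min(|x-c|^2,r^2)$. We call such a term a *disc* with centre $c$, radius $r$ and weight $\omega$. It is *active* if $|x-c|<r$. Summing over the active discs, put

$$W=\sum\omega,\qquad F=\sum\omega\,(c-x),\qquad S=\sum\omega\,|c-x|,$$

so that $x'=x+F/W$. Let $B=\sum\omega\max(r^2-|x'-c|^2,0)$, summed over the inactive discs. Thus $B=0$ unless the move enters a new disc.

**Lemma 1** *If $W>0$, the gain lies between $|F|^2/W+B$ and $2S^2/W+B$.*

*Proof.* The inactive discs contribute exactly $B$. Without truncation the active discs would contribute $|F|^2/W$, and truncation can only lower their new values. Each active disc contributes at most $2\omega|c-x|\,|x'-x|$, and $|x'-x|\le S/W$. ∎

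Shrinking a bandwidth cannot increase (1), so $E$ never increases.

## 3 The Cascade Dataset

We make EMS simulate the following process. Fix a finite set $\Sigma$ of states, an extra *waiting* state $*$, and a finite set $\Gamma$ of at least two signals, one of which is $g_0$. A *cell type* is a pair of maps

$$\tau:\Sigma\times\Gamma\to\Gamma,\qquad \pi:\Gamma\to\Sigma\cup\{*\},\qquad\text{with }\pi(g_0)\in\Sigma.$$

**Algorithm 2** A cascade

Input: cells $1,\dots,n$, listed from lowest to highest, each with a type and initially waiting.

- When a cell *fires* $g$, it takes the state $\pi(g)$. The cell just below it, if there is one, then fires $\tau(a,g)$, using its own state $a$ and its own map $\tau$.
- In each *round*, the lowest waiting cell fires $g_0$. The cascade halts when no cell is waiting.

Read the waiting cells as the ones of a binary number. Each round decreases this number, so there are fewer than $2^n$ rounds.

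Each cell becomes a *level* of the dataset, made of one *mover* and a constant number of *anchors*. The mover's resting place records the state, and it fires $g$ by travelling along route $g$. At one point of the trip it covers the mover of the next lower level and pulls it to the start of a new route.

Sections 3.1 and 3.2 build the levels with prescribed bandwidths. Section 3.3 checks the greedy choices, and section 3.4 shows that Algorithm 1 can be made to produce those bandwidths itself.

### 3.1 Routes

Let $A$ be a space with orthonormal basis $e_a$ ($a\in\Sigma$) and $u_g,v_g$ ($g\in\Gamma$). Define

$$s_a=3e_a,\quad z=-3\sum_g u_g,\quad s_*=2z,\quad q_g=z+u_g,\quad \ell_{a,g}=s_a+2u_g,\quad y=s_*+\tfrac13v_{g_0}.$$

The points $s_a$ and $s_*$ are the *stations*, and the $\ell_{a,g}$ are the *landings*. All lower levels will lie near $z$.

The *entrances* of route $g$ are the landings $\ell_{a,g'}$ with $\tau(a,g')=g$, together with $y$ if $g=g_0$. The route consists of the polygonal path

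$$q_g+2v_g\ \to\ q_g\ \to\ q_g+u_g-2v_g\ \to\ s_{\pi(g)}-2v_g\ \to\ s_{\pi(g)}-\tfrac12v_g$$

and, for each entrance $p$, the path $p\to p+2v_g\to q_g+2v_g$.

Put $r=1/10$. On route $g$, the $v_g$-coordinate vanishes only at $q_g$ and at its landings, and all other $v$-coordinates are zero. Inspecting the segments gives three facts:

- Different routes are more than $r$ apart.
- Every point of route $g$ except $q_g$ is at distance more than 1 from $z$.
- A route stays at least $1/3$ from every station. It comes within 1 of a station only on its last segment, near $s_{\pi(g)}$, and on the segment leaving $y$, near $s_*$.

Choose finitely many rational *waypoints* on each route. Include $q_g$, the end of the route and, for $g_0$, the point $y$. Exclude the landings. Waypoints and landings are called *nodes*, and two nodes are adjacent if they are less than $r$ apart. We require the following:

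- The waypoints of each route form a connected graph, and every landing is adjacent to a waypoint.
- The point $q_g$ has exactly two neighbours, $q_g^-$ before it and $q_g^+$ after it, each more than $0.8r$ away.
- No node is at distance exactly $r$ from a node, $1$ from a station, or $1/3$ from $y$.

The second condition forces every path from an entrance to the end through $q_g^-,q_g,q_g^+$.

Fix $0<\delta<1/100$ so small that displacing nodes by $3\delta$ keeps them distinct, preserves the comparisons in the third condition, and keeps all nodes except the $q_g$ more than 1 from $z$.

We will place discs of radius $r$ at the waypoints, discs of radius about 1 at the stations, and a *gate* disc of radius about $1/3$ at $y$. They receive increasing positive integer *ranks* in this order:

1. the waypoints of the routes with $\pi(g)=*$;
2. the station $s_*$;
3. the gate;
4. the remaining waypoints;
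5. the stations $s_a$, which share a top rank $J$ common to all types.

Within a route, ranks are distinct and increase as the graph distance to the end decreases.

### 3.2 Anchors

We choose large constants $\Lambda,M,P,1/\gamma,C$ in this order, all integer multiples of 4. They depend only on $\Sigma,\Gamma,\alpha$. Put

$$\varepsilon=2^{-Cn},\quad \eta_j=\varepsilon\gamma^j,\quad m=(1+10^{2-\alpha})M\Lambda^J,\quad \rho=(2m)^{1/(\alpha-1)},\quad L=\rho^{2/3}.$$

Estimates in $M$, including $o(1)$, refer to $M\to\infty$ with $\Lambda$ fixed. Constants in estimates in $\varepsilon$ or $\eta_j$ may also depend on $M$ and $P$.

Each level is described in its own coordinates. Level $j-1$ is placed in the coordinates of level $j$ by $x\mapsto z+x/\rho$, and its bandwidths are divided by $\rho$. Gains are therefore divided by $\rho^\alpha$. Level 1 sets the absolute unit.

The mover has bandwidth 1 and starts at $s_*$. Let $e_0$ be a unit vector orthogonal to $A$. The anchors of level $j$ are as follows.

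**Stations.** For $a\in\Sigma$, place $M\Lambda^J$ points of bandwidth $1/10$, half at each of $s_a\pm\varepsilon e_0$. A mover near $s_a$ is attracted to $s_a$ with total weight $m$.

If $s_*$ has rank $i$, place $M\Lambda^i$ points of bandwidth $1/10$ at $s_*$. Add two *triggers* of bandwidth $M^{-4}$ at $s_*+\eta_jv_{g_0}$. Put $m_*=(1+10^{2-\alpha})M\Lambda^i$ and $\beta=1+M^{8-4\alpha}$. A nearby mover with no other links moves to

$$x_*=s_*+\frac{2\eta_j}{m_*+2}\,v_{g_0}\qquad\text{or}\qquad x_*'=s_*+\frac{2\beta\eta_j}{m_*+2\beta}\,v_{g_0}.\tag{2}$$

It moves to $x_*$ if the triggers do not cover it, and to $x_*'$ if they do. A mover *waits* if it is at $s_*$ or $x_*$. It *rests* if it waits or is at some $s_a$.

**Gate.** If the gate has rank $i$, place $M\Lambda^i$ points of bandwidth $1/10$, half at each of $y\pm\zeta e_0$. On a mover in $A$ they act as one disc with centre $y$ and radius $\sqrt{1-\zeta^2}$. Choose $\zeta$ so that the boundary of this disc passes through the midpoint of $x_*$ and $x_*'$.

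**Remote pairs.** Any other disc, with centre $c\in A$ and radius $r'\le r$, gets its own coordinate direction $e'$, orthogonal to $A$ and $e_0$. At each of $c\pm Le'$, place an even number $\nu$ of points of bandwidth $R=\sqrt{L^2+r'^2}$, and $P$ *ballast* points of bandwidth $1/10$.

On a mover in $A$, these act as the required disc with weight $2\nu R^{\alpha-2}$. Since $R^{\alpha-2}=o(M)$, any weight of at least $M$ can be matched within a factor $1+o(1)$. Odd levels share one pool of directions and even levels share a disjoint pool. The dimension thus depends only on $\Sigma$ and $\Gamma$.

We use remote pairs for two kinds of disc. A waypoint of rank $i$ gets radius $r$ and weight $(1+o(1))M\Lambda^i$. *Brakes*, of radius $M^{-4}$ and weight $(1+o(1))M^4$, are centred at all the points

$$\hat q_g=z+\frac{t_g}{\rho},\qquad \hat\ell_{a,g}=s_a+\frac{\rho^{\alpha-2}(t_g-s_a)}{m+\rho^{\alpha-2}},\qquad\text{where } t_g=\big(\sqrt{\rho^2-9}-\rho\varepsilon^3\big)u_g.\tag{3}$$

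Note that $\hat q_g=q_g+o(1)$ and $\hat\ell_{a,g}=\ell_{a,g}+o(1)$.

The disc of $q_g$ has the highest rank among those containing $q_g^-$. We shift its centre so that the weighted mean of the centres of those discs is exactly $\hat q_g$. For large $\Lambda$ and $M$, the shift is less than $\delta$.

A *site* is the set of anchors of one station, including any triggers, or the set of anchors at one of the other locations.

**Lemma 2** *Suppose that no anchor has moved, and that every mover lies in $A$ within $\delta$ of a node or station of its level.*

*(i) Anchors at different sites are not linked, and no anchor covers a point of another level.*

*(ii) A mover covers no point of another level unless it is within $\delta$ of some $q_g$.*

*(iii) Let the mover of level $j$ be at $\hat q_g+b$, where either $b=0$, or $|b|=O(M^{-3})$ and $\langle b,u_g\rangle=\Omega(M^{-3})$. It covers no point of another level except possibly the mover of level $j-1$. If $b=0$ and that mover is at some $s_a$, it does cover it.*

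*Proof.* In the coordinates of any level, all lower levels and their balls lie within $O(L/\rho)=o(1)$ of $z$. The points of the level itself are at least $1-\delta$ from $z$. Hence no point covers a point of a higher level, and (ii) follows from the choice of $\delta$.

Claim (i) is immediate for anchors of bandwidth at most $1/10$. A remote point $c\pm Le'$ covers $x$ exactly when

$$|x-c|^2\mp2L\langle x,e'\rangle<r'^2.$$

This fails at the opposite site of the pair. The other sites of the level have $\langle x,e'\rangle=0$ and $|x-c|>1/4$. Points of lower levels have $|x-c|>1/2$, and $L\langle x,e'\rangle=O(L^2/\rho^2)=o(1)$ because adjacent levels use disjoint pools. This proves (i).

For (iii), use the coordinates of level $j-1$. The upper mover has bandwidth $\rho$ and position $t=t_g+\rho b=\rho u_g+o(1)$. For $|x|=O(L)$,

$$|x-t|^2=\rho^2-2\rho\langle x,u_g\rangle+|x|^2+o(\rho).$$

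This exceeds $\rho^2$ at the remote sites, where $|x|^2\ge\rho^{4/3}$ and $\langle x,u_g\rangle=O(1)$. It also exceeds $\rho^2$ at $s_*$, at the gate and on all deeper levels, where $\langle x,u_g\rangle\le-2$. At the remaining stations,

$$|t_g-s_a|^2=\rho^2-\Theta(\varepsilon^3),\qquad |t_g-(s_a\pm\varepsilon e_0)|^2=\rho^2+\varepsilon^2-\Theta(\varepsilon^3).\tag{4}$$

So for $b=0$ the point $s_a$ is covered and its anchors are not. A nonzero $b$ increases these distances, since $\langle b,t_g-s_a\rangle\ge(\rho-1)\langle b,u_g\rangle-3|b|>0$. ∎

### 3.3 Point Selection

**Theorem 1** *Keep the bandwidths fixed and always move a point of largest gain. Until the cascade halts, only movers are selected and each round takes $O(n)$ iterations. After each round, every mover rests at the station given by the state of its cell.*

*Throughout, the following are at least $2^{-O(n)}$: the length of each move, the lead of its gain over every other gain, and every margin $\big||x_i-x_j|-h_i\big|$.*

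*Proof.* We first find where a mover goes when it is selected. We then bound the gains of the anchors and check the order of selection by induction on the iterations. Gains are in the units of the point's own level unless stated otherwise.

*Ordinary moves.* Consider a mover that is within $\delta$ of a node, outside the brakes, and not covered from above. It lies in the same ranked discs as the node. The only other possible pull comes from the lower mover and has weight 1. For large $\Lambda$ and $M$, it therefore moves to within $\delta$ of the highest-ranked waypoint or station whose disc contains it. Its gain is $\Omega(M)$ by Lemma 1.

By the ranking, a mover at a waypoint of route $g$ advances one step toward the end, until it comes within distance 1 of $s_{\pi(g)}$. From near $q_g^-$ it lands exactly on $\hat q_g$.

Once within distance 1 of $s_{\pi(g)}$, it moves to $s_{\pi(g)}-\mu v_g+O(\varepsilon)$ with $0<\mu<\delta$. Here $\mu=\Omega(1)$, because the active waypoint discs have weight $\Theta(M)$ and centres on the last segment. The new position is outside all waypoint discs and is not covered by the triggers. It is also outside the gate, since $\pi(g)=*$ implies $v_g\perp v_{g_0}$. One more move, again of gain $\Omega(M)$, takes it exactly to $s_{\pi(g)}$, or to $x_*$ if $\pi(g)=*$.

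*Waking.* The triggers cover a waiting mover, so its next position is $x_*'$. This lies inside the gate at depth $\Theta(\eta_j)$. Hence $B=\Theta(\eta_j)$ and $S=O(\eta_j)$, and the gain is $\Theta(\eta_j)$. The gate outranks $s_*$, so the following move has gain $\Omega(M)$ and ends within $\delta$ of $y$.

*Braked moves.* At $\hat q_g$ or $\hat\ell_{a,g}$ we have $W=\Theta(M^4)$ and $S=O(M)$. This includes any pull from the upper mover, which is at most $\rho^{\alpha-1}=2m$. Without that pull, the highest-ranked waypoint dominates $F$, so $|F|=\Theta(M)$. The step then has length $\Theta(M^{-3})$ and leaves the brake.

At $\hat q_g$, the direction of the step is close to that of $q_g^+-q_g$, a positive multiple of $u_g-2v_g$. Lemma 2(iii) therefore applies after the step. In all cases $B=0$. A braked mover thus has gain $O(M^{-2})$, and its gain is $\Theta(M^{-2})$ when it is not covered from above.

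*Anchors.* In the configurations that occur below, every anchor is of one of three kinds.

(a) All its links have length $O(\varepsilon)$. It would move by $O(\varepsilon)$ and have gain $O(\varepsilon^2)+B$. The only disc it could enter is the one in (4). Its gain is therefore $O(\varepsilon)$, and $O(\varepsilon^2)$ when all movers rest.

(b) It is a remote point covering its own mover. The ballast gives $W\ge PR^{\alpha-2}$, while $S\le R^{\alpha-1}$. For large $P$ we have $B=0$, and the gain is at most $2R^\alpha/P\le M^{-3}$.

(c) It belongs to a station or the gate and has a link of length $\Omega(1)$ to its own mover. This happens only when that mover has gain $\Omega(M)$ and the upper mover, if there is one, rests. Then $S=O(1)$, $W=\Omega(M)$ and $B=0$, so the gain is $O(1/M)$.

*Order of selection.* At the start of a round all movers rest. Those at stations $s_a$ have gain zero. In absolute units, a waiting mover at level $j$ has gain $\Theta(\varepsilon(\gamma\rho^\alpha)^j)$, and the anchors have gain $O(\varepsilon^2\rho^{\alpha n})$. For small $\gamma$ and then large $C$, the lowest waiting mover leads by a factor of at least 2. It wakes and starts along route $g_0$.

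Every other intended move of the round has absolute gain $\Omega(M^{-2})$. Waiting movers and anchors of kind (a) have absolute gain $O(\varepsilon\rho^{\alpha n})$, so they do not compete.

Suppose that the mover of level $j$ is on route $g$ and all other movers rest. It beats the anchors of kinds (b) and (c), and is selected until it reaches $\hat q_g$. There its gain is $\Theta(M^{-2})$. If $j=1$, it still leads and finishes the route.

If $j>1$, it now covers the lower mover, which is at some $s_a$. By (3), that mover would go exactly to $\hat\ell_{a,g}$, a distance of $2+o(1)$, with gain at least $m$. In the units of level $j$, this gain is at least

$$m\rho^{-\alpha}=\frac1{2\rho}\ge\frac1{4m}=\Omega(1/M).$$

So the lower mover is selected, and it lands in its brake.

Its gain then falls to $O(M^{-2}\rho^{-\alpha})$ in the units of level $j$. The upper mover leads again, leaves its own brake, and continues until it rests at the station $s_{\pi(g)}$.

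Now the lower mover has gain $\Theta(M^{-2})$ in its own units, which beats kind (b). It leaves its brake at an entrance of route $\tau(a,g)$. Repeating the argument down the levels completes the round as in Algorithm 2, with a bounded number of moves per level.

Finally, every comparison of gains above holds by a factor of at least 2. All move lengths, selected gains and covering margins are bounded below by positive constants, except those arising from (2) and (4). These are $\Omega(\min(\eta_n,\varepsilon^3))=2^{-O(n)}$. ∎

### 3.4 Bandwidth Updating

**Theorem 2** *Fix $\Sigma$, $\Gamma$, $\alpha\ge2$, and a dimension $d$ at least that of section 3.2. For every cascade of $n$ cells, there is a dataset of $\Theta(n)$ points in $\mathbb R^d$, with $O(n)$-bit coordinates, on which Algorithm 1 with $h_0=1$ reproduces the selections and links of Theorem 1. Each of these moves has length and gain greater than 1. After the cascade halts, the clusters never change.*

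*Proof.* We first show that the run tolerates small errors. Perturb all initial positions and bandwidths by at most $\xi$. While the selections and coverings agree in the two runs, a move is a weighted average whose weights have relative error $2^{O(n)}\xi$. It adds at most $2^{O(n)}\xi$ to the largest position error, and the same holds for the candidate move of any point.

There are $O(n2^n)$ moves, and $E$ is $2^{O(n)}$-Lipschitz in the positions and bandwidths. By the margins in Theorem 1 and induction, some $\xi=2^{-O(n)}$ preserves all selections and coverings.

Let $N'$ be the number of points. Scale positions and bandwidths by $\sigma=2^{C'n}$, with $C'$ large. Errors up to $5N'$ are now tolerated, and all move lengths and selected gains exceed 1. Let $H_i$ be the scaled bandwidths and $G$ their geometric mean. We arrange the pilot densities

$$p_i=\frac1{GH_i^2}<\frac1{10}.$$

Pair up anchors that have the same position and bandwidth, which is possible because all multiplicities are even. Place the two points of a pair at distance $\sqrt{1-p_i}$, so that each contributes $p_i$ to the other.

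Attach each mover $i$ to one pair at its starting point $s_*$. That pair has target density $p_j=100p_i$. Arrange the three points as an isosceles triangle with the mover at the apex, legs $\sqrt{1-p_i/2}$ and base $\sqrt{1-p_j+p_i/2}$. All three then have their target densities.

Place these pairs and triangles more than 2 apart and within $4N'$ of their prescribed positions. Add $N'$ pairs of coincident points, at distance more than $2\max H_i$ from each other and from the convex hull of the rest. The added points have pilot density 1 and always have gain zero. The geometric mean over all $3N'$ points is

$$\lambda=\big(G^{-N'}G^{-2N'}\big)^{1/(3N')}=1/G.$$

Algorithm 1 therefore assigns $h_i=(\lambda/p_i)^{1/2}=H_i$.

Whenever a point moves, $p'\le N'H_{\min}^{-d}$. Since $d\ge4$, for large $C'$ we have

$$\frac{\lambda}{p'}\ge\frac{H_{\min}^4}{N'H_{\max}}>100H_{\max}^2.$$

Hence no bandwidth is ever replaced.

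Round all coordinates to multiples of $2^{-C''n}$. Since $p_i\ge2^{-O(n)}$, a large $C''$ changes $\lambda$ by a factor less than 2 and each $H_i$ by less than 1. The conclusions above persist.

When the cascade halts, each mover lies in the site of some $s_a$. Every site has diameter far smaller than the bandwidths of its points, and far smaller than the margins that keep it unlinked from other sites. Later moves stay in the convex hull of their site, so no link appears or disappears. ∎

## 4 Convergence Rate of the EMS Algorithm

### 4.1 Convergence Rate with Adaptive Bandwidth

**Theorem 3** *There is an absolute constant $d_0$ with the following property. Fix $\alpha\ge2$ and $d\ge d_0$. For every $n$ there is a dataset of $N=\Theta(n)$ points in $\mathbb R^d$, with $O(N)$-bit coordinates and initial energy $2^{O(N)}$, on which Algorithm 1 with $h_0=1$ changes the clusters at least $2^n-1$ times. Every iteration up to the last change moves a point by more than $h_0$ and lowers the energy by more than 1.*

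*Proof.* Take $\Sigma=\{a\}$, $\Gamma=\{g_0,g_1\}$, $\tau\equiv g_1$, $\pi(g_0)=a$ and $\pi(g_1)=*$. In each round, the lowest waiting cell takes state $a$ and all cells below it start waiting. The cascade thus counts down from $2^n-1$ to 0, and the lowest mover changes station in every round.

Apply Theorem 2. The dimension of the construction does not depend on $\alpha$, and the energy is at most $N^2H_{\max}^\alpha=2^{O(N)}$. ∎

The energy therefore stays more than $\theta=1$ above its limit for $2^{\Omega(N)}$ iterations, although $\ln(E/\theta)=O(N)$. A stopping test with threshold at most 1, on the move length or on the energy decrease, does not fire during this time.

### 4.2 Hardness of Predicting the Clusters

A *one-way cellular array* is a row of identical finite automata, one for each input symbol and initialized with that symbol. In each step, a cell in state $a$ takes the state $\varphi(b,a)$. Here $b$ is the previous state of its left neighbour, or a boundary symbol $\#$ for the leftmost cell. The input is accepted if the rightmost cell ever enters an accepting state.

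We use the fact that some fixed one-way cellular array accepts a PSPACE-complete language. Chang, Ibarra and Vergis [14] proved this for one-way iterative arrays, and Ibarra and Jiang [15] proved that the two models accept the same languages.

**Theorem 4** *There is an absolute constant $d_1$ such that the following problem is PSPACE-hard for every fixed rational $\alpha\ge2$ and $d\ge d_1$. Given a rational dataset in $\mathbb R^d$ and two of its points, decide whether Algorithm 1 with $h_0=1$ eventually keeps them in the same cluster. This holds even for inputs whose clusters are guaranteed to stabilize.*

*Proof.* Let $\Sigma$ be the state set of the array above, with an added state *yes*. Modify the rightmost cell so that it enters *yes* one step after an accepting state and then stays there. Put $\Gamma=\Sigma^2\cup\{g_0,g_1\}$.

For an input of length $k$, the lowest $k$ cells of the cascade represent the array, with the leftmost array cell highest. In these cells, $\pi(a,a')=a'$, and $\pi(g_0)=\pi(g_1)$ is the cell's input symbol. The highest of them has $\tau(a,g)=(a,\varphi(\#,a))$ for all $g$. The others have

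$$\tau(a,(b,b'))=(a,\varphi(b,a)),\qquad \tau(a,g_0)=\tau(a,g_1)=g_0.$$

Above them, put $c=O(k)$ counter cells, where $2^c-1\ge|\Sigma|^k$. These have $\tau\equiv g_1$ and $\pi(g_1)=*$, and $\pi$ sends every other signal to a fixed state of $\Sigma$.

The first $k$ rounds load the input. Each of the remaining $2^c-1$ rounds performs one step of the array, because every cell passes its old state downward. The array has at most $|\Sigma|^k$ configurations, so it accepts exactly when cell 1 finishes in state *yes*.

By Theorem 2, this happens exactly when the lowest mover finishes in the same cluster as a chosen anchor of $s_{\textit{yes}}$. For rational $\alpha$, the coordinates arise from fixed algebraic constants by polynomially many arithmetic operations and roots. They can be computed to the required $O(n)$ bits in polynomial time. ∎

### 4.3 Convergence Rate with a Broad Kernel or Comparable Bandwidths

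Part (b) below adapts the cut and clique arguments of [9] to unequal bandwidths and greedy selection. Write $E_0$ for the initial energy.

**Theorem 5** *(a) If every point covers every other, an iteration multiplies the energy by at most $1-1/N$.*

*(b) If all bandwidths stay in $[h,\kappa h]$, then for $0<\theta\le E_0$ the number of iterations with gain at least $\theta$ is $O\big(N^6\kappa^{2\alpha-2}\ln(2E_0/\theta)\big)$.*

*Proof.* Let $F_i$ and $W_i$ be the quantities of Lemma 1 for $x_i$. Consider a cluster of $k\ge2$ mutually covering points, with mean $\bar x$ and internal energy $\Phi$. With sums taken over the cluster, $W_i=\sum_{j\ne i}(\omega_i+\omega_j)$, and

$$\Phi=\sum_i\Big(k\omega_i+\sum_j\omega_j\Big)|x_i-\bar x|^2\ge\sum_iW_i|x_i-\bar x|^2.$$

Symmetry of the weights also gives $\Phi=-\sum_i\langle F_i,x_i-\bar x\rangle$. By the Cauchy–Schwarz inequality,

$$\sum_i|F_i|^2/W_i\ge\Phi.\tag{5}$$

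Together with Lemma 1, this proves (a).

For (b), call an iteration *long* if it starts with a link of length at least $h/2$, and *short* otherwise. Cut the dataset by the hyperplane bisecting such a link, and sum the normal components of the $F_i$ on one side. Internal links cancel, and all crossing links pull the same way. Hence some $|F_i|\ge h^{\alpha-1}/(2N)$.

Since $W_i\le2N(\kappa h)^{\alpha-2}$, a long iteration gains at least $h^\alpha/(8N^3\kappa^{\alpha-2})$. As $E_0\le N^2(\kappa h)^\alpha$, there are at most $8N^5\kappa^{2\alpha-2}$ long iterations.

In a short iteration, two points with a common neighbour are less than $h$ apart and so are linked. Every cluster is then mutually covering, with diameter below $h/2$. By (5), the gain is at least $1/N$ of the total internal energy $\Phi$.

If the next iteration is also short, the clusters have not changed, since a new link would be longer than $h/2$. In that case $\Phi$ falls by at least the gain. A run of consecutive short iterations therefore contains at most $N\ln(E_0/\theta)+2$ with gain at least $\theta$. Multiplying the two counts proves (b). ∎

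The datasets of Theorem 3 have $\kappa=2^{O(N)}$. So the power of $\kappa$ in (b) cannot be replaced by $\kappa^{o(1)}$, even at the cost of a larger polynomial in $N$ and $\ln(2E_0/\theta)$.

## 5 Conclusions

For the Epanechnikov kernel, the convergence guarantee of EMS extends to unequal bandwidths when the kernel is broad. It extends with a polynomial loss to truncated kernels with comparable bandwidths. It fails for the full adaptive algorithm, which in a fixed dimension can run for exponentially many iterations and carry out PSPACE-hard computations.

These are worst-case statements about finely tuned inputs, and they do not conflict with the speed observed in [1]. The constants $d_0$ and $d_1$ are large. Whether the lower bound holds in dimensions 3 and 5, which are used for image segmentation, remains open.
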